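\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}[1]{V_{#1}^{(p)}}
\newcommand{\Imax}{I_{\mathrm{max}}}
\newcommand{\IW}{I_{\mathrm{W}}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Asymptotically optimal $p$-ary codebooks of every length beyond the square-root threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricting the additive characters of $\F_p^n$ to a set of size $K$ gives a codebook with $N=p^n$ codewords of length $K$ over an alphabet of size $p$. For a fixed odd prime $p$, Wei, Wang, Fu and Yin obtained such codebooks that asymptotically achieve the Welch bound with $K/N\to 1/2$. In this paper, we prove that the Welch bound is asymptotically achieved by such codebooks for every length $K$ with $\min\{K,N-K\}/\sqrt N\to\infty$. The threshold is sharp: if $K^2/N$ tends to a finite limit that is not a positive integer, then no choice of the sets is asymptotically optimal.
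\end{abstract}

\section{Introduction}
An $(N,K)$ codebook $\mathcal C$ is a family of $N$ unit vectors $\mathbf c_0,\dots,\mathbf c_{N-1}$ in $\mathbb C^K$. Its alphabet is the set of values taken by their coordinates, and its maximum cross-correlation amplitude is
\[\Imax(\mathcal C)=\max_{i\ne j}|\mathbf c_i\mathbf c_j^H|.\]
In multiple access communications and compressed sensing, one wants both the alphabet and $\Imax(\mathcal C)$ to be small. For $N>K$, the Welch bound \cite{Welch} states that
\[\Imax(\mathcal C)\ge \IW=\sqrt{\frac{N-K}{(N-1)K}}.\]
A sequence of codebooks with $K\to\infty$ is asymptotically optimal if $\Imax/\IW\to1$.

Let $\V n$ be an $n$-dimensional vector space over $\F_p$, with additive characters $\chi_a$. Each set $D\subseteq\V n$ of size $K$ defines the $(p^n,K)$ codebook
\begin{equation}\label{eq:C}
\mathcal C_D=\Big\{\mathbf c_a=\frac1{\sqrt K}(\chi_a(x))_{x\in D}:a\in\V n\Big\},
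\end{equation}
whose alphabet has at most $p$ elements. It meets the Welch bound exactly when $D$ is a difference set \cite{Xia,DingFeng}. Asymptotically optimal examples were obtained from almost difference sets and product constructions in \cite{Ding,Hu}. Wei, Wang, Fu and Yin \cite[Theorem 1]{Wei} took $D=F^{-1}(I)$, where $n$ is even, $F:\V n\to\F_{p^m}$ is a suitable vectorial dual-bent function and $|I|=(\frac12+o(1))p^m$. They asked which other sets can be used in \eqref{eq:C}. Xie and Heng \cite{Xie} have since derived further examples from linear codes. For fixed $p$, the asymptotically optimal families just mentioned have $K/N\to1/2$. Shorter codebooks come from perfect nonlinear functions and relative difference sets \cite{DingYin,Zhou,Heng}, and in $\V n$ their lengths are powers of $p$.

Related asymptotic problems have been solved for Boolean functions \cite{Schmidt1}, for polynomials with coefficients $\pm1$ \cite{OpenAI}, and for difference bases \cite{Li}. The first two correspond to sets of density $1/2$. The third allows small sets, but it controls the number of representations of each difference, which does not determine the largest character sum to the precision needed here.

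In this paper, we fix an odd prime $p$ and show that, for every $\varepsilon>0$, there is a constant $C$ such that \emph{every} integer $K$ with
\[Cp^{n/2}\le K\le p^n-Cp^{n/2}\]
is the size of a set $D\subseteq\V n$ with $\Imax(\mathcal C_D)\le(1+\varepsilon)\IW$ (Theorem \ref{Th3}). We also show that $C$ must tend to infinity as $\varepsilon\to0$ (Theorem \ref{Th4} and Remark \ref{Re}). Table \ref{Tab} compares these results with earlier ones. The main difficulty lies in the range $K=o(N)$, where the general discrepancy bound loses a factor of order $\sqrt{\log(N/K)}$. In that range, we use unions of parabolas whose Gaussian sums have prescribed signs.

Section II fixes notation and recalls known tools. Section III shows how to increase the dimension and how to adjust the size of a set. Section IV gives two constructions, for small densities and for densities bounded below. Section V proves the main theorem and the matching obstruction, and Section VI concludes with open problems.

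\begin{table}[h]
\centering
\caption{Codebooks of the form \eqref{eq:C} for a fixed odd prime $p$ and $N=p^n\to\infty$}\label{Tab}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|}
\hline
Length $K$ & Asymptotically optimal codebooks & Reference\\\hline
certain $K=(\frac12+o(1))N$ & exist & \cite{Ding,Hu,Wei,Xie}\\\hline
$K=p^k$, $k\ge n/2$, $n-k\to\infty$ & exist & \cite{DingYin,Zhou,Heng}\\\hline
every $K$ with $\min\{K,N-K\}/\sqrt N\to\infty$ & exist & Theorem \ref{Th3}\\\hline
$K^2/N\to\gamma<\infty$, $\gamma\notin\{1,2,\dots\}$ & do not exist & Theorem \ref{Th4}\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}
This section collects the notation and the known results that we need.

\subsection{Notations}
The odd prime $p$ is fixed throughout, and logarithms are natural.
\begin{itemize}
\item $\V n$ carries a non-degenerate inner product $\langle\cdot,\cdot\rangle$, and $\chi_a(x)=\zeta_p^{\langle a,x\rangle}$ with $\zeta_p=e^{2\pi\sqrt{-1}/p}$. On a finite field we use the trace form, and on a product we use the sum of the forms. We write $N=p^n$.
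\item $\lambda_a(x)=\lambda_1(ax)$, where $\lambda_1$ is the canonical additive character of the field under consideration.
\item $\eta$ is the quadratic character, with $\eta(0)=0$. The function $\widetilde\eta$ agrees with $\eta$ except that $\widetilde\eta(0)=1$.
\item $\delta_D$ is the indicator function of $D$, and $\delta_x=\delta_{\{x\}}$. The density of $D\subseteq\V n$ is $|D|/N$.
\item For $f:\V n\to\mathbb C$, we put $\widehat f(a)=\sum_xf(x)\chi_a(x)$ and $\beta(f)=\max_{a\ne0}|\widehat f(a)|$.
\item $\chi_a(D)=\sum_{x\in D}\chi_a(x)$ and $\beta(D)=\beta(\delta_D)$.
\item $\{t\}=t-\lfloor t\rfloor$ for a real number $t$.
\end{itemize}
The quantity $\beta$ satisfies the triangle inequality and is invariant under linear isomorphisms.

\subsection{Character sums over finite fields}
\begin{lemma}[{\cite[Theorems 5.11, 5.12 and 5.33]{Lidl}}]\label{Le1}
Let $Q$ be a power of $p$ and $G=\sum_{x\in\F_Q}\eta(x)\lambda_1(x)$. Then $|G|=\sqrt Q$. For $a\in\F_Q$ and $c\in\F_Q^*$,
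\[\sum_{x\in\F_Q}\widetilde\eta(x)\lambda_a(x)=1+\eta(a)G,\qquad
\sum_{x\in\F_Q}\lambda_1(cx^2+ax)=\eta(c)G\lambda_1\Big(-\frac{a^2}{4c}\Big).\]
\end{lemma}

The next lemma is a standard consequence of Weil's bound.
\begin{lemma}\label{Le2}
Let $u_1,\dots,u_L\in\F_Q$ be distinct and $e_1,\dots,e_L\in\{\pm1\}$. At least $2^{-L}Q-2L\sqrt Q$ elements $s\in\F_Q$ satisfy $\eta(s+u_i)=e_i$ for all $i$.
\end{lemma}
\begin{proof}
If $f$ is a product of $d\ge1$ distinct monic linear polynomials, then $|\sum_s\eta(f(s))|\le(d-1)\sqrt Q$ by \cite[Theorem 5.41]{Lidl}. Expanding the product therefore gives
\[\sum_s\prod_{i=1}^L\frac{1+e_i\eta(s+u_i)}2\ge2^{-L}Q-L\sqrt Q.\]
The product is the indicator of the required condition, except at the $L$ points $-u_i$, where it is at most $1$.
\end{proof}

\subsection{Tools from probabilistic combinatorics}
\begin{lemma}[{\cite[Theorem 7]{Spencer}}]\label{Le3}
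There is an absolute constant $c_0$ with the following property. For every real $M\times R$ matrix $A$ with $M\ge R$ and entries in $[-1,1]$, some $u\in\{\pm1\}^R$ satisfies $\|Au\|_\infty\le c_0\sqrt{R\log(2M/R)}$.
\end{lemma}

\begin{lemma}[\cite{PS}]\label{Le4}
For every integer $k\ge2$ and every $\alpha>0$, there are $\alpha'>0$ and $v_0$ with the following property. Suppose that a $k$-uniform hypergraph has $v\ge v_0$ vertices, each vertex lies in exactly $\Delta\ge1$ edges, and each pair of vertices lies in at most $\alpha'\Delta$ edges. Then it has at least $(1-\alpha)v/k$ pairwise disjoint edges.
\end{lemma}

\begin{lemma}[Azuma's inequality \cite{AS}]\label{Le5}
If $Z_1,\dots,Z_i$ are real martingale differences with $|Z_j|\le c$, then $\Pr(|Z_1+\dots+Z_i|>t)\le2\exp(-t^2/(2ic^2))$ for $t>0$.
\end{lemma}

\section{Some results on character sums of subsets}
In this section, we express $\Imax$ in terms of $\beta$ and prove three lemmas that produce new sets from old ones.

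\begin{lemma}\label{Le6}
Let $D\subseteq\V n$ have size $K$, where $0<K<N$.
\begin{itemize}
\item[(i)] $\Imax(\mathcal C_D)=\beta(D)/K$, and $K\IW=\sqrt{K(N-K)/(N-1)}\ge\sqrt{K(1-K/N)}$.
\item[(ii)] Replacing $D$ by its complement changes neither $\beta(D)$ nor $\Imax(\mathcal C_D)/\IW$.
\item[(iii)] If $\pi$ is a surjective linear map that is injective on $D$, then $\beta(\pi(D))\le\beta(D)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $\mathbf c_a\mathbf c_b^H=\chi_{a-b}(D)/K$. Part (ii) follows from (i), since $\chi_a(\V n)=0$ for $a\ne0$. For (iii), the composition of a nontrivial character with $\pi$ is nontrivial.
\end{proof}

The following lemma is a form of the usual product construction for relative difference sets \cite{Pott}.
\begin{lemma}\label{Le7}
Let $X$ be a finite vector space over $\F_p$, possibly zero, and let $1\le m\le k$. Suppose that $A\subseteq X\times\V m$ has the same number of points above each $x\in X$. Then there is $D\subseteq X\times\V k\times\V m$ with $|D|=p^k|A|$ and $\beta(D)\le p^{k/2}\beta(A)$.
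\end{lemma}
\begin{proof}
Identify $\V k$ with $\F_{p^k}$ and take a surjective linear map $\pi:\F_{p^k}\to\V m$. Put
\[D=\{(x,y,z+\pi(y^2)):(x,z)\in A,\ y\in\F_{p^k}\}.\]
Then $\chi_{(a,c,b)}(D)=\chi_{(a,b)}(A)\sum_y\chi_b(\pi(y^2))\lambda_c(y)$. If $b\ne0$, the sum over $y$ has modulus $p^{k/2}$ by Lemma \ref{Le1}. If $b=0$, the first factor vanishes for $a\neq0$ and the second vanishes for $c\ne0$.
\end{proof}

We next add a prescribed number of points to a set. The proof uses repeated halving as in \cite{LSV}. Schmidt \cite{Schmidt1,Schmidt2} used Spencer's theorem in a similar way to complete an algebraic construction.
\begin{lemma}\label{Le8}
Put $\omega(t)=\sqrt{t\log(4N/t)}$ and $\omega(0)=0$, so that $\omega$ is increasing on $[0,N]$. Let $D_0\subseteq\V n$ with $|D_0|\le N/2$, and let $0\le r\le N/2$ be an integer. Then there is $D\supseteq D_0$ with $|D|=|D_0|+r$ and
\[\beta(D)\le(1+4r/N)\beta(D_0)+c_1\omega(r),\]
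where $c_1$ is an absolute constant.
\end{lemma}
\begin{proof}
We may assume that $r\ge1$. For a nonempty $Y\subseteq\V n$, apply Lemma \ref{Le3} to the real and imaginary parts of all $N$ characters restricted to $Y$. This gives $Y^+\subseteq Y$ with $|\chi_a(Y^+)-\frac12\chi_a(Y)|\le c_0\omega(|Y|)$ for all $a$, including $a=0$. By adding or removing at most $c_0\omega(|Y|)+1$ points, we obtain $Y'\subseteq Y$ with
\[|Y'|=\lfloor|Y|/2\rfloor,\qquad\beta(\delta_{Y'}-\tfrac12\delta_Y)\le c\,\omega(|Y|),\qquad c=2c_0+1.\]
The same bound holds with $Y\setminus Y'$ in place of $Y'$.

Start with $Y_0=\V n\setminus D_0$ and put $Y_j=Y_{j-1}'$ and $Z_j=Y_{j-1}\setminus Y_j$, until the empty set is reached. Then $|Y_j|=\lfloor2^{-j}|Y_0|\rfloor$ and $\omega(|Y_{j-1}|)\le2\sqrt{jN2^{-j}}$. Since $\beta(Y_0)=\beta(D_0)$, induction gives
\begin{equation}\label{eq:half}
\max\{\beta(Y_j),\beta(Z_j)\}\le2^{-j}\beta(D_0)+2c\sum_{l=1}^j2^{l-j}\sqrt{lN2^{-l}}\le2^{-j}\beta(D_0)+7c\sqrt{jN2^{-j}}.
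\end{equation}
As $|Z_{j+1}|\le|Y_{j+1}|+1$, downward induction shows that every integer in $[0,|Y_j|]$ is the size of a union of some of the disjoint sets $Z_l$ with $l>j$.

Let $i$ be the largest index with $|Y_i|\ge r$. Then $r/N\le2^{-i}<4r/N$. Add to $D_0$ a union of sets $Z_j$, $j>i$, of total size $r$. Summing \eqref{eq:half} over $j>i$, we see that $\beta$ increases by at most $2^{-i}\beta(D_0)+O(\sqrt{(i+1)N2^{-i}})$, and the last term is $O(\omega(r))$.
\end{proof}

The logarithm in Lemma \ref{Le8} is too costly when a fixed proportion of points must be added to a sparse set. The next lemma removes it. The subspaces in its proof come from the powering construction of \cite{AGHP}.
\begin{lemma}\label{Le9}
Let $N$ be larger than a suitable absolute constant, let $K\le N^{7/9}$ be an integer, and let $q$ be a power of $p$ with $N^{1/4}\le q\le\sqrt K$. Suppose that $D_0\subseteq\V n$ satisfies $K-q^2/2\le|D_0|\le K$ and $\beta(D_0)\le2\sqrt K$. Then there is $D\supseteq D_0$ with $|D|=K$ and $\beta(D)\le\beta(D_0)+8q$.
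\end{lemma}
\begin{proof}
Take a surjective $\F_p$-linear map $\pi:\F_q^4\to\V n$. For each $t\in\F_q$, choose a subspace of $\V n$ of size $q$ that contains the image of the line $\F_q(1,t,t^2,t^3)$. Call these subspaces $H_1,\dots,H_q$. A nontrivial character of $\F_q^4$ is trivial on at most three of the lines, since a nonzero polynomial of degree at most three has at most three roots. Hence each $a\ne0$ lies in at most three of the $H_i^\perp$.

We choose a coset $T_i$ of $H_i$ for $i=1,\dots,q$ in turn, and put
\[D_i=D_{i-1}\cup T_i,\qquad\mu_i=\delta_{D_0}+\sum_{j\le i}\delta_{T_j},\qquad X_i(a)=\chi_a(T_i\cap D_{i-1}).\]
For any choice of the cosets,
\begin{equation}\label{eq:mu}
\beta(\mu_i)\le\beta(D_0)+3q\le5\sqrt K,\qquad\chi_a(D_i)=\widehat\mu_i(a)-\sum_{j\le i}X_j(a).
\end{equation}

Let $\sigma=qK/N$ and $\tau=100\sigma$. Suppose that $T_1,\dots,T_{i-1}$ are given. For a uniformly random coset $T$ of $H_i$, put $Y=\sum_{x\in T}\mu_{i-1}(x)$, so that $|T\cap D_{i-1}|\le Y$. We have $\mathbb EY\le q(K+q^2)/N\le2\sigma$, and Parseval's identity gives
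\[\operatorname{Var}Y=\frac{q^2}{N^2}\sum_{a\in H_i^\perp\setminus\{0\}}|\widehat\mu_{i-1}(a)|^2\le25\sigma.\]
Call $T$ good if $Y\le\tau$. By Markov's inequality, at least $49/50$ of the cosets are good. If $Y>\tau$, then $Y\le Y^2/\tau\le4(Y-\mathbb EY)^2/\tau$. Thus the cosets that are not good contribute at most $1$ to $\mathbb EY$.

Choose $T_i$ uniformly among the good cosets. Then $|X_j(a)|\le\tau$ for all $j$. By \eqref{eq:mu}, for $a\ne0$ the mean of $\chi_a(T\cap D_{i-1})$ over all cosets $T$ of $H_i$ has modulus
\[\frac qN|\chi_a(D_{i-1})|\le\frac qN(5\sqrt K+q\tau)\le5N^{-2/9}+100N^{-1/18}\le1.\]
Restricting to the good cosets, we obtain
\[|\mathbb E(X_i(a)\mid T_1,\dots,T_{i-1})|\le\tfrac{50}{49}(1+1)<3.\]
Subtracting these conditional means from the $X_i(a)$ gives martingale differences of modulus at most $2\tau$. Apply Lemma \ref{Le5} to their real and imaginary parts with $t=q/2$. The probability that $|\sum_{j\le i}X_j(a)|>4q$ for some $i\le q$ and some $a\ne0$ is at most $4qN\exp(-q/(32\tau^2))$. This is less than $1$ for large $N$, because $q/\tau^2\ge10^{-4}N^{1/18}$. By \eqref{eq:mu}, some choice of the cosets therefore satisfies $\beta(D_i)\le\beta(D_0)+7q$ for all $i$.

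Each step adds between $q-\tau\ge q/2$ and $q$ points, so $|D_q|\ge K$. Take the last $i$ with $|D_i|\le K$ and add fewer than $q$ arbitrary points to $D_i$ to reach size $K$.
\end{proof}

\section{Constructions of codebooks}
In this section, we treat small densities first and then densities that are bounded below.

\subsection{The first construction of codebooks}
For a nonzero function $g:\V l\to\{0,\pm1\}$, let $L(g)$ be the size of its support and let $\Lambda(g)=\max_a|\widehat g(a)|$, where $a=0$ is included. Write the support as $\{v_1,\dots,v_L\}$. Suppose that $\iota:\V l\to\F_Q$ is an injective $\F_p$-linear map and that $s\in\F_Q$ satisfies
\begin{equation}\label{eq:sign}
\eta(s_i)=g(v_i),\quad\text{where }s_i=s+\iota(v_i),\quad1\le i\le L.
\end{equation}
We consider the parabolas
\begin{equation}\label{eq:P}
P_i=\{(x,x^2/s_i):x\in\F_Q\}\subseteq\F_Q^2,\qquad1\le i\le L,
\end{equation}
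any two of which meet only at the origin. Cilleruelo, Ruzsa and Vinuesa \cite[Section 3]{CRV} used unions of such parabolas, together with the quadratic characters of their parameters, to construct generalized Sidon sets. Here the signs are prescribed so that each character sum reduces to one Fourier coefficient of $g$.

\begin{lemma}\label{Le10}
The parabolas \eqref{eq:P} satisfy $\beta(\sum_i\delta_{P_i})\le\Lambda(g)\sqrt Q$.
\end{lemma}
\begin{proof}
We have $\chi_{(a,0)}(P_i)=0$ for $a\ne0$. If $b\ne0$, put $c=-a^2/(4b)$. By Lemma \ref{Le1} and \eqref{eq:sign},
\[\sum_i\chi_{(a,b)}(P_i)=\eta(b)G\sum_i\eta(s_i)\lambda_c(s_i)=\eta(b)G\lambda_c(s)\sum_{v}g(v)\lambda_c(\iota(v)).\]
Since $\lambda_c\circ\iota$ is a character of $\V l$, the last sum has modulus at most $\Lambda(g)$.
\end{proof}

We thus need functions $g$ with $\Lambda(g)$ close to $\sqrt{L(g)}$, and with enough different values of $L(g)$.
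\begin{lemma}\label{Le11}
For $0<\theta<1$, there is a finite set $\mathscr G$ of nonzero functions $g:\V l\to\{0,\pm1\}$, with $l$ depending on $g$, such that
\begin{itemize}
\item[(i)] $\Lambda(g)+2p\le(1+\theta)\sqrt{L(g)}$ for all $g\in\mathscr G$;
\item[(ii)] for every $K>0$, there are $g\in\mathscr G$ and $h\in\mathbb Z$ with $(1-\theta)K\le L(g)p^{2h}\le K$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q$ be a power of $p^2$, and let $H\subseteq\F_q^*$ contain exactly one element of each pair $\{x,-x\}$. Define $g_1:\F_q^3\to\{0,\pm1\}$ by
\[g_1(x,y,z)=\tfrac12\delta_H(x)\big(\widetilde\eta(z+xy)-\widetilde\eta(z-xy)\big).\]
For $x\in H$, the map $(y,z)\mapsto(z+xy,z-xy)$ permutes $\F_q^2$, so $g_1(x,y,z)\ne0$ for exactly $(q^2-1)/2$ pairs $(y,z)$. Hence $L(g_1)=(q-1)(q^2-1)/4$. By Lemma \ref{Le1},
\[\widehat g_1(a,b,c)=\frac q2(1+\eta(c)G)\sum_{x\in H}\lambda_a(x)\big(\delta_{cx}(b)-\delta_{-cx}(b)\big).\]
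The sum vanishes if $c=0$. If $c\ne0$, it has at most one nonzero term, and that term has modulus $1$. Thus $\Lambda(g_1)\le q(\sqrt q+1)/2$.

Define $g_t$ on $(\F_q^3)^t$ by $g_t(w_1,\dots,w_t)=g_1(w_1)\cdots g_1(w_t)$. Then $L(g_t)=L(g_1)^t$ and $\Lambda(g_t)=\Lambda(g_1)^t$. For fixed $t$ and $q\to\infty$, it follows that
\[L(g_t)=(1-o(1))4^{-t}q^{3t},\qquad\Lambda(g_t)+2p\le(1+o(1))\sqrt{L(g_t)}.\]
Since $p$ is odd, $\log4/\log p^2$ is irrational, so the positive multiples of $\log 4$ are dense modulo $\log p^2$. Hence there is $t_0$ such that every interval $[(1-\theta/2)K,K]$ contains a number $4^{-t}p^{2h}$ with $1\le t\le t_0$ and $h\in\mathbb Z$. As $q^{3t}$ is a power of $p^2$, the set $\mathscr G=\{g_1,\dots,g_{t_0}\}$ has both properties when $q$ is large.
\end{proof}

The next lemma moves the parabolas into a space of the required dimension without creating repeated points.
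\begin{lemma}\label{Le12}
Let $g:\V l\to\{0,\pm1\}$ be nonzero, $L=L(g)$ and $\Lambda=\Lambda(g)$. There is $m_0=m_0(g)$ with the following property. If $h,n$ are integers with $2h+m_0\le n\le4h$ and $q=p^h$, then some $D_0\subseteq\V n$ satisfies
\[Lq^2-L^2q\le|D_0|\le Lq^2,\qquad\beta(D_0)\le(\Lambda+2p)q.\]
\end{lemma}
\begin{proof}
Both $n-2h$ and $2h$ are at least $m_0$, so all the fields below are large in terms of $g$. We distinguish two cases.

$\bullet$ \emph{The case $n\le3h$.} Put $m=n-2h\le h$ and $Q=p^m$. Take any injective linear map $\iota:\V l\to\F_Q$. By Lemma \ref{Le2}, some $s$ satisfies \eqref{eq:sign}. Let $A$ consist of the nonzero points of $P_1,\dots,P_L$ and of $L$ distinct points of $\{0\}\times\F_Q$. Then $A$ has exactly $L$ points above each $x\in\F_Q$, and Lemma \ref{Le10} gives
\[\beta(A)\le\Lambda\sqrt Q+2L\le(\Lambda+1)\sqrt Q.\]
Apply Lemma \ref{Le7} with $X=\F_Q$ and $k=2h-m\ge m$. We obtain a set $D_0$ in dimension $2m+k=n$ with $|D_0|=Lq^2$ and $\beta(D_0)\le(\Lambda+1)q$.

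$\bullet$ \emph{The case $n>3h$.} Put $Q=q^2$. For $x,y\in\F_Q^*$, write $x\sim y$ if $x/y\in\F_q^*$. We shall delete some points from the parabolas so that the remaining points are distinct modulo $\{0\}\times\F_q$.

Regard $\V l$ as a subspace of $\F_q$, fix $\xi\in\F_Q\setminus\F_q$, and let $\iota(v)=v+v^p\xi$. (This is the standard scattered subspace; see \cite{BL}.) If $\iota(v')=c\,\iota(v)$ with $v\ne0$ and $c\in\F_q^*$, then $v'=cv$ and $c^p=c$. Thus
\begin{equation}\label{eq:scat}
\iota(v')\sim\iota(v)\quad\text{implies}\quad v'\in\F_p^*v.
\end{equation}
For $i<j$, put $\kappa_{ij}=s_is_j/\iota(v_j-v_i)$, so that $1/s_i-1/s_j=1/\kappa_{ij}$. We choose $s$ to satisfy \eqref{eq:sign} and the following two conditions:
\begin{itemize}
\item[(a)] $\kappa_{ij}\not\sim\kappa_{i'j'}$ whenever $(i,j)\ne(i',j')$;
\item[(b)] $\kappa_{ij}/s_i\not\sim\kappa_{i'j'}/s_{i'}$ whenever $j\ne j'$.
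\end{itemize}
In each instance of (a) or (b), the quotient of the two sides is a nonconstant rational function of $s$ of degree at most two. So each instance excludes at most $2q$ values of $s$, and there are at most $L^4$ instances. Since $2^{-L}q^2-2Lq>2L^4q$, Lemma \ref{Le2} provides a suitable $s$. As $\kappa_{ij}/s_i=s_j/\iota(v_j-v_i)$, it follows from (b) and \eqref{eq:scat} that
\begin{itemize}
\item[(c)] each $\sim$-class contains $\kappa_{ij}/s_i$ for at most $p-1$ pairs $(i,j)$.
\end{itemize}

Let $E_{ij}=\{x\in\F_Q^*:x^2\sim\kappa_{ij}\}$. These sets are pairwise disjoint by (a). Each is a union of at most two $\sim$-classes, because $\F_Q^*/\F_q^*$ is cyclic. Define
\[A=\bigcup_{i=1}^L\Big\{(x,x^2/s_i):x\in\F_Q^*\setminus\bigcup_{j>i}E_{ij}\Big\}.\]
Apart from the $L$ copies of the origin, we have deleted one piece $\{(tx_0,t^2x_0^2/s_i):t\in\F_q^*\}$ for each class $x_0\F_q^*\subseteq E_{ij}$. There are at most $L(L-1)$ pieces, so $Lq^2-L^2q\le|A|\le Lq^2$.

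Let $\Tr_h^{2h}$ and $\Tr_1^h$ be the traces from $\F_Q$ to $\F_q$ and from $\F_q$ to $\F_p$. The sum of $\chi_{(a,b)}$ over a piece is
\[\sum_{t\in\F_q^*}\zeta_p^{\Tr_1^h(a_1t+a_2t^2)},\qquad a_1=\Tr_h^{2h}(ax_0),\quad a_2=\Tr_h^{2h}(bx_0^2/s_i).\]
Its modulus is at most $\sqrt q+1$ unless $a_1=a_2=0$. The nonzero elements of the kernel of $\Tr_h^{2h}$ form a single $\sim$-class. If $a\ne0$, then $a_1=0$ for at most one piece, since different pieces have different classes $x_0\F_q^*$. If $b\ne0$, then $a_2=0$ for at most $2(p-1)$ pieces, by (c) and the relation $x_0^2/s_i\sim\kappa_{ij}/s_i$. By Lemma \ref{Le10},
\[\beta(A)\le\Lambda q+L+2(p-1)q+L^2(\sqrt q+1)\le(\Lambda+2p)q.\]

Suppose that two distinct points of $A$ are congruent modulo $\{0\}\times\F_q$. They are $(x,x^2/s_i)$ and $(x,x^2/s_j)$ for some $i<j$, and $x^2/\kappa_{ij}\in\F_q^*$. Then $x\in E_{ij}$, so the first point was deleted, a contradiction. Now take an $\F_p$-subspace $W\subseteq\F_q$ of dimension $4h-n<h$. The map $\F_Q^2\to\F_Q^2/(\{0\}\times W)\cong\V n$ is injective on $A$. By Lemma \ref{Le6}(iii), the image of $A$ is the required set $D_0$.
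\end{proof}

\begin{theorem}\label{Th1}
For every $\varepsilon>0$, there are $C>0$ and $0<\rho_0<1/2$, depending only on $p$ and $\varepsilon$, with the following property. For every $N=p^n$ and every integer $K$ with $C\sqrt N\le K\le\rho_0N$, there is an $(N,K)$ codebook $\mathcal C_D$ defined by \eqref{eq:C} with
\[\Imax(\mathcal C_D)\le\frac{1+\varepsilon}{\sqrt K}.\]
\end{theorem}
\begin{proof}
Assume that $\varepsilon<1$. By Lemma \ref{Le6}, we need a set $D$ with $|D|=K$ and $\beta(D)\le(1+\varepsilon)\sqrt K$.

$\bullet$ \emph{The case $C\sqrt N\le K\le N^{7/9}$.} This case does not involve $\rho_0$. Choose $\theta>0$ with $\theta+16p\sqrt\theta\le\varepsilon/2$, take $\mathscr G$ from Lemma \ref{Le11}, and let $C$ be large in terms of $\theta$ and $\mathscr G$. Then $N\ge C^{18/5}$ is also large.

Choose $g\in\mathscr G$ and $q=p^h$ with $(1-\theta)K\le Lq^2\le K$, where $L=L(g)$. We have
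\[q^2\ge(1-\theta)C\sqrt N/L\ge\sqrt N,\qquad N/q^2\ge N^{2/9}\ge p^{m_0(g)}.\]
Hence Lemma \ref{Le12} applies. Since $L^2q\le L^2\sqrt K\le\theta K$, it gives a set $D_0$ with
\[(1-2\theta)K\le|D_0|\le K,\qquad\beta(D_0)\le(1+\theta)\sqrt K.\]
Let $q_1$ be the least power of $p$ with $q_1\ge2\sqrt{\theta K}$. If $4\theta C\ge1$, then $N^{1/4}\le q_1\le2p\sqrt{\theta K}\le\sqrt K$. Also $K-|D_0|\le q_1^2/2$. Lemma \ref{Le9}, applied with $q_1$, yields a set $D$ with $|D|=K$ and
\begin{equation}\label{eq:sparse}
\beta(D)\le(1+\theta+16p\sqrt\theta)\sqrt K\le(1+\varepsilon/2)\sqrt K.
\end{equation}

$\bullet$ \emph{The case $N^{7/9}<K\le\rho_0N$.} Put $\rho=K/N$, and let $M=p^m$ be the largest power of $p$ with $M\le\rho^{-9/4}$. Then
\[M<\sqrt N,\qquad p^{-4/9}M^{5/9}<\rho M\le M^{5/9}.\]
By taking $\rho_0$ small, we can make $M$ as large as we wish. In particular, $K'=\lfloor\rho M\rfloor$ satisfies $C\sqrt M\le K'\le M^{7/9}$. By \eqref{eq:sparse}, there is $A\subseteq\V m$ with $|A|=K'$ and $\beta(A)\le(1+\varepsilon/2)\sqrt{K'}$.

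Lemma \ref{Le7}, with $X=\{0\}$ and $k=n-m>m$, gives $D_0\subseteq\V n$ with $0\le K-|D_0|<N/M$ and $\beta(D_0)\le(1+\varepsilon/2)\sqrt K$. By Lemma \ref{Le8}, there is a set $D$ with $|D|=K$ and
\[\frac{\beta(D)}{\sqrt K}\le\Big(1+\frac4M\Big)\Big(1+\frac\varepsilon2\Big)+c_1\sqrt{\frac{\log(4M)}{\rho M}}.\]
The right-hand side is at most $1+\varepsilon$ when $M$ is large.
\end{proof}

\begin{remark}
The graph of a vectorial bent function has $\beta(D)=\sqrt{|D|}$, but its size is a power of $p$. The factor $1/4$ in $L(g_1)$ is what allows Theorem \ref{Th1} to reach the lengths between consecutive powers of $p$.
\end{remark}

\subsection{The second construction of codebooks}
When $K/N$ is bounded below, the factor $\sqrt{1-K/N}$ in the Welch bound must also be attained. In this subsection, we consider sets of the form
\begin{equation}\label{eq:A}
A=\{(w,x)\in\V{r-u}\times\V r:\iota_w^*(x)\in A_0\},
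\end{equation}
where $A_0$ is a subset of a vector space $U$, each $\iota_w:U\to\V r$ is an injective linear map, and $\iota_w^*$ is its adjoint. As in McFarland's difference sets \cite{McFarland}, every nontrivial character of $\V r$ will have a nonzero sum on at most one slice of $A$. The set $A_0$ is derived from a partial spread in characteristic two, of the kind used by Dillon \cite{Dillon}.

\begin{lemma}\label{Le13}
Let $0<\theta\le1/2$, and let $J\subseteq(0,1/2)$ be a nonempty open interval. There are $m$ and a set $A\subseteq\V m$ of density $\rho\in J$ with $\beta(A)\le(1+\theta)\sqrt{\rho(1-\rho)p^m}$.
\end{lemma}
\begin{proof}
Fix $\rho_*\in J$. Since $\log4/\log p$ is irrational, there are arbitrarily large integers $e$ for which some integer $j$ satisfies
\[1-\theta/2\le4^e\rho_*(1-\rho_*)p^{-j}\le1-\theta/4.\]
Take $I\subseteq\F_{2^e}$ of size $\lfloor2^e\rho_*\rfloor$, and put $\rho_1=|I|/2^e$ and $T=4^e\rho_1(1-\rho_1)$. We fix $e$ so large that
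\begin{equation}\label{eq:T}
\rho_1\in J,\qquad(1-\theta)p^j\le T<p^j.
\end{equation}

$\bullet$ \emph{A set in characteristic two.} Let $\Tr$ be the absolute trace of $\F_{2^e}$, and fix $x_0$ with $\Tr(x_0)=1$. In the group $\Gamma=\{(x,y)\in\F_{2^e}^2:\Tr(x)=0\}$ of order $2^{2e-1}$, the set
\[B=\{(x+x_0,ix):\Tr(x)=1,\ i\in I\}\]
has density $\rho_1$. A nontrivial character of $\Gamma$ has the form $\psi(x,y)=(-1)^{\Tr(ax+by)}$ with $(a,b)\notin\{(0,0),(1,0)\}$. Summing over $x$ first gives
\[\sum_{\gamma\in B}\psi(\gamma)=\pm2^{e-1}\big(|\{i\in I:a+bi=0\}|-|\{i\in I:a+bi=1\}|\big)\in\{0,\pm2^{e-1}\}.\]
Hence
\begin{equation}\label{eq:B}
\delta_B=\rho_1+2^{-e}\sum_{\psi\in\Psi}\epsilon_\psi\psi
\end{equation}
for a set $\Psi$ of nontrivial characters and signs $\epsilon_\psi=\pm1$. By Parseval's identity, $|\Psi|=T$.

$\bullet$ \emph{Passing to characteristic $p$.} Let $q$ be a power of $p$, and let $U=\F_q^\Gamma$ be the space of vectors $y=(y_\gamma)_{\gamma\in\Gamma}$. Let $\Phi(y)\in\Gamma$ be the sum of all $\gamma$ with $\widetilde\eta(y_\gamma)=-1$, and put $A_0=\Phi^{-1}(B)$. The sets $S_\psi=\{\gamma\in\Gamma:\psi(\gamma)=-1\}$, $\psi\in\Psi$, are distinct and all have size $d=|\Gamma|/2$. Moreover, $\psi(\Phi(y))=\prod_{\gamma\in S_\psi}\widetilde\eta(y_\gamma)$. By \eqref{eq:B} and Lemma \ref{Le1},
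\[\frac{\chi_a(A_0)}{|U|}=\rho_1\delta_0(a)+2^{-e}\sum_{\substack{\psi\in\Psi\\ \operatorname{supp}(a)\subseteq S_\psi}}\epsilon_\psi\prod_{\gamma\in S_\psi}\frac{1+\eta(a_\gamma)G}q.\]
Let $q\to\infty$. A product in this sum has modulus $(1+o(1))q^{-d/2}$ if $\operatorname{supp}(a)=S_\psi$, which holds for at most one $\psi$. Every other product is $o(q^{-d/2})$, uniformly in $a$. Therefore the density $\rho$ of $A_0$ tends to $\rho_1$, and
\begin{equation}\label{eq:A0}
\beta(A_0)/|U|\le(1+o(1))2^{-e}q^{-d/2}.
\end{equation}
Let $\Sigma$ be the set of nonzero $a\in U$ whose support is contained in some $S_\psi$ with $\psi\in\Psi$. Then $\chi_a(A_0)=0$ for $a\notin\Sigma\cup\{0\}$. Define $u$ by $p^u=p^jq^d$. By \eqref{eq:T}, we have $|\Sigma|\le Tq^d<p^u$.

$\bullet$ \emph{Choosing the maps $\iota_w$.} Fix a large $q$. The set $\Sigma\cup\{0\}$ is a union of $k=|\Sigma|/(p-1)\ge2$ one-dimensional $\F_p$-subspaces. Consider the $k$-uniform hypergraph whose vertices are the $v=(p^r-1)/(p-1)$ one-dimensional subspaces of $\V r$, and whose edges are the images of $\Sigma$ under injective linear maps $U\to\V r$. The general linear group preserves the edge set and is $2$-transitive on the vertices. So all vertices have the same degree $\Delta$, and each pair lies in $\Delta(k-1)/(v-1)$ edges. Since $v/k=(p^r-1)/|\Sigma|$ and $|\Sigma|<p^u$, Lemma \ref{Le4} gives $p^{r-u}$ disjoint edges when $r$ is large. We thus obtain injective linear maps $\iota_w$, $w\in\V{r-u}$, for which the sets $\iota_w(\Sigma)$ are pairwise disjoint.

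Define $A$ by \eqref{eq:A} and put $m=2r-u$. By Fourier inversion on $U$,
\[\chi_{(c,b)}(A)=\frac{p^r}{|U|}\sum_{(w,a):\ \iota_w(a)=b}\chi_c(w)\chi_a(A_0).\]
If $b=0$, only $a=0$ occurs. This shows that $A$ has density $\rho$ and that $\chi_{(c,0)}(A)=0$ for $c\ne0$. If $b\ne0$, at most one term is nonzero. Hence $\beta(A)\le p^r\beta(A_0)/|U|$, and \eqref{eq:T} and \eqref{eq:A0} give
\[\frac{\beta(A)^2}{p^m}\le(1+o(1))p^j4^{-e}\le(1+o(1))\frac{\rho(1-\rho)}{1-\theta}\qquad(q\to\infty).\]
Since $1/(1-\theta)<(1+\theta)^2$, the lemma follows by taking $q$ large.
\end{proof}

\begin{theorem}\label{Th2}
Let $\varepsilon>0$ and $0<\rho_0<1/2$. For all sufficiently large $N=p^n$ and every integer $K$ with $\rho_0N\le K\le N/2$, there is an $(N,K)$ codebook $\mathcal C_D$ defined by \eqref{eq:C} with $\Imax(\mathcal C_D)\le(1+\varepsilon)\IW$.
\end{theorem}
\begin{proof}
Let $0<\theta\le\rho_0$. Apply Lemma \ref{Le13} to each of the finitely many intervals $(i\theta,(i+1)\theta)$, $i\ge0$, contained in $(0,1/2)$. Suppose that $n$ is at least twice each of the resulting dimensions $m$.

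One of the resulting sets has a density $\rho$ with $K/N-2\theta<\rho<K/N$. By Lemma \ref{Le7} with $X=\{0\}$, there is $D_0\subseteq\V n$ of density $\rho$ with
\[\beta(D_0)\le(1+\theta)\sqrt{\rho(1-\rho)N}\le(1+\theta)\sqrt{K(1-K/N)}.\]
Use Lemma \ref{Le8} to add $K-|D_0|<2\theta N$ points, and call the new set $D$. Since $K(1-K/N)\ge\rho_0N/2$, Lemma \ref{Le6} gives
\[\frac{\Imax(\mathcal C_D)}{\IW}\le(1+8\theta)(1+\theta)+2c_1\sqrt{\frac{\theta\log(2/\theta)}{\rho_0}}.\]
This is at most $1+\varepsilon$ if $\theta$ is small enough.
\end{proof}

\section{Codebooks of arbitrary length}
In this section, we combine the two constructions and show that the resulting range of lengths is best possible.

\begin{theorem}\label{Th3}
Let $p$ be an odd prime and $\varepsilon>0$. There is a constant $C=C(p,\varepsilon)>0$ such that, for every $n$ and every integer $K$ with
\[Cp^{n/2}\le K\le p^n-Cp^{n/2},\]
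some set $D\subseteq\V n$ of size $K$ satisfies
\[\Imax(\mathcal C_D)\le(1+\varepsilon)\sqrt{\frac{p^n-K}{(p^n-1)K}}.\]
In particular, whenever $\min\{K_n,p^n-K_n\}/p^{n/2}\to\infty$, there are asymptotically optimal $(p^n,K_n)$ codebooks of the form \eqref{eq:C}.
\end{theorem}
\begin{proof}
By Lemma \ref{Le6}(ii), we may assume that $K\le N/2$. Take $C$ and $\rho_0$ from Theorem \ref{Th1} with $\varepsilon/2$ in place of $\varepsilon$. Decrease $\rho_0$ so that $(1+\varepsilon/2)(1-\rho_0)^{-1/2}\le1+\varepsilon$. If $K\le\rho_0N$, then $\IW\ge\sqrt{(1-\rho_0)/K}$, and Theorem \ref{Th1} gives the result. If $K>\rho_0N$, we use Theorem \ref{Th2}. It applies after $C$ is increased, because $C\sqrt N\le K\le N/2$ forces $N\ge4C^2$.
\end{proof}

The obstruction at $K\asymp\sqrt N$ is a quantitative form of the classical divisibility condition for difference sets.
\begin{theorem}\label{Th4}
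Let $D\subseteq\V n$ have size $K$, where $0<K<N$, and put $\nu=K(K-1)/(N-1)$. Then
\[\Big(\frac{\Imax(\mathcal C_D)}{\IW}\Big)^2\ge1+\frac N{K^2}\{\nu\}(1-\{\nu\}).\]
Consequently, if $K\to\infty$ and $K^2/N\to\gamma<\infty$, where $\gamma$ is not a positive integer, then the codebooks $\mathcal C_D$ are not asymptotically optimal.
\end{theorem}
\begin{proof}
Let $R(x)$ be the number of pairs $(y,z)\in D^2$ with $y-z=x$. The mean of $R$ over $x\ne0$ is $\nu$. Since $(R(x)-\lfloor\nu\rfloor)(R(x)-\lfloor\nu\rfloor-1)\ge0$, we have
\[\sum_{x\ne0}(R(x)-\nu)^2\ge(N-1)\{\nu\}(1-\{\nu\}).\]
Put $w=K-\nu=K^2\IW^2$. Define $f(x)=R(x)-\nu$ for $x\ne0$, and $f(0)=0$. Then $\widehat f(0)=0$, and $\widehat f(a)=|\chi_a(D)|^2-w$ for $a\ne0$. As $\sum_a\widehat f(a)=0$, the mean of $|\chi_a(D)|^2$ over $a\ne0$ is $w$. By Parseval's identity,
\[\beta(D)^2w\ge\frac1{N-1}\sum_{a\ne0}|\chi_a(D)|^4=w^2+\frac N{N-1}\sum_xf(x)^2\ge w^2+N\{\nu\}(1-\{\nu\}).\]
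Dividing by $w^2$ and using $w\le K$ proves the inequality. Its right-hand side tends to $1+\{\gamma\}(1-\{\gamma\})/\gamma$ if $\gamma>0$, and to $2$ if $\gamma=0$.
\end{proof}

\begin{remark}\label{Re}
\begin{itemize}
\item[(i)] The constant in Theorem \ref{Th3} cannot be independent of $\varepsilon$. Let $K^2/N$ tend to the number in $(C^2,C^2+1]$ with fractional part $1/2$. Theorem \ref{Th4} gives $(1+\varepsilon)^2\ge1+1/(4C^2+4)$, so $C^2\ge1/(12\varepsilon)-1$ for $\varepsilon\le1$. Thus the least value of $\Imax(\mathcal C_D)/\IW$ tends to $1$ uniformly for $f(n)\le K\le p^n-f(n)$ if and only if $f(n)/p^{n/2}\to\infty$.
\item[(ii)] Almost all cross-correlation amplitudes in Theorem \ref{Th3} are close to $\IW$. Their mean square is $\IW^2$, by the proof of Theorem \ref{Th4}. So for $\varepsilon\le1$ and $t>0$, the proportion of pairs $a\ne b$ with $|\mathbf c_a\mathbf c_b^H|^2\le(1-t)\IW^2$ is at most $3\varepsilon/t$.
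\item[(iii)] For fixed $p$, Theorem \ref{Th3} contains the parameters of the asymptotically optimal families in \cite[Theorems 1--3]{Wei}, and it answers the second open problem of that paper. On the other hand, the sets in \cite{Wei} are explicit, have exactly known amplitude distributions, and also work as $p\to\infty$. Theorem \ref{Th3} is an existence result whose constant depends on $p$.
\end{itemize}
\end{remark}

\section{Conclusion}
For each fixed odd prime $p$, we proved that the additive characters of $\V n$ give asymptotically optimal codebooks of every length $K$ with $\min\{K,p^n-K\}/p^{n/2}\to\infty$, and that this threshold is sharp. Two questions are left open.
\begin{itemize}
\item For which positive integers $\gamma$ are there asymptotically optimal codebooks \eqref{eq:C} with $K^2/p^n\to\gamma$? Graphs of vectorial bent functions realize the powers of $p$.
\item Does Theorem \ref{Th3} hold for $p=2$, and can its constant be chosen independently of $p$?
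\end{itemize}

\end{document}
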